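\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb,times}
\usepackage{algorithm,algpseudocode}

\newcommand{\COH}{\mathsf{COH}}
\newcommand{\NDU}{\mathsf{NDU}}
\newcommand{\CoNP}{\mathsf{CoNP}}
\newcommand{\NP}{\mathsf{NP}}

\begin{document}

\title{Network Structure and the Complexity of Social Cohesion: Dichotomies and Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A network is socially cohesive if no group of its members can all become more popular by leaving together. Liu and Wei proved that deciding this property is $\CoNP$-complete, even when some node is adjacent to all others. We strengthen their theorem to a classification over all classes defined by one forbidden induced subgraph $H$. On $H$-free networks the problem is solvable in polynomial time if $H$ is an induced subgraph of the four-node path, and is $\CoNP$-complete otherwise. If some node is adjacent to all others, the same statement holds with the gem in place of the path. We also determine two thresholds. The problem is polynomial when every node has at most two non-neighbours, and $\CoNP$-complete with three. On connected bipartite networks with sides of sizes $a,b$ and $n=a+b$ nodes, it is polynomial when $\gcd(a,b)\le\sqrt{n/2}$, and $\CoNP$-complete when this bound is relaxed to $(1+\varepsilon)\sqrt{n/2}$, for any fixed $\varepsilon>0$.
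\end{abstract}

\section{Introduction}
A group holds together as long as no faction within it expects to do better alone. Liu and Wei \cite{LW} turned this idea into a game on a social network. The popularity of a person in a group is the fraction of the group to which she is tied. The network is \emph{socially cohesive} if no set of people can all raise their popularity by forming a group of their own. The main complexity theorem of \cite{LW} states that the problem $\COH$ of deciding social cohesion is $\CoNP$-complete. Hardness holds on the class $\NDU_2$ of non-complete networks in which some node is adjacent to all others.

That theorem says little about where the difficulty comes from. First, every graph is an induced subgraph of a network in $\NDU_2$, and the reduction embeds an arbitrary instance of the clique problem. It therefore does not tell us which structural restrictions help. Second, the factions that it hides are cliques. One might hope that cohesion becomes easy when cliques are easy to find, as they are in bipartite and split networks.

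We show that this hope fails, and we locate the boundary between easy and hard cases in three ways.
\begin{enumerate}
\item[(1)] For every fixed graph $H$, the problem $\COH$ on $H$-free networks is polynomial if $H$ is an induced subgraph of the path $P_4$, and $\CoNP$-complete otherwise. On $H$-free networks in $\NDU_2$ it is polynomial if $H$ is an induced subgraph of the \emph{gem} ($P_4$ plus a node adjacent to all four), and $\CoNP$-complete otherwise. This is the main result (Theorem~\ref{thm:main}).
\item[(2)] The problem is polynomial if each node has at most two non-neighbours. With three it is $\CoNP$-complete, even on co-bipartite networks in $\NDU_2$. On these networks it has no $2^{o(n)}$-time algorithm unless the Exponential Time Hypothesis (ETH) fails (Theorem~\ref{thm:degree}).
\item[(3)] On connected bipartite networks the complexity depends on the greatest common divisor $g$ of the sizes of the two sides. The problem is polynomial for $g\le\sqrt{n/2}$, and in particular for coprime sides. For each fixed $\varepsilon>0$ it is $\CoNP$-complete for $g\le(1+\varepsilon)\sqrt{n/2}$ (Theorem~\ref{thm:gcd}).
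\end{enumerate}

\noindent{\bf Related works.}
Popularity games coincide with the simple symmetric fractional hedonic games of Aziz et al.\ \cite{Aziz}. These authors give another proof that verifying core stability is $\CoNP$-complete, and show that core non-emptiness is $\Sigma_2^p$-complete. They also prove that the grand coalition is stable in complete multipartite networks. We know of no earlier hardness result for $\COH$ on a class that excludes a fixed induced subgraph. Hanaka, K\"ohler and Lampis \cite{HKL} study core stability under structural restrictions in additively separable games, and suggest fractional games as a next step.

The closest graph problem concerns \emph{proportionally dense subgraphs}, whose defining inequality is a non-strict and differently normalised version of ours. Finding a largest one is hard on split and on bipartite graphs \cite{BCDP}. It is also hard when the complement has maximum degree six, and polynomial when that degree is two \cite{BC}. Those reductions can prescribe a target size. In $\COH$ only existence is asked, so a reduction must exclude unwanted solutions of every size. Our split construction uses a node--edge incidence structure, as does that of \cite{BCDP}. Our co-bipartite construction uses a variant of dissociation sets, which are hard to maximise in bipartite graphs of maximum degree three \cite{BCL}. The greatest common divisor of the part sizes has been used to describe stable or optimal partitions of \emph{complete} multipartite and bipartite graphs \cite{Aziz,BCC}. To our knowledge its role as a complexity threshold is new.

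\paragraph*{\bf Paper organisation.} Section~\ref{sec:games} recalls the model. Section~\ref{sec:special} gives the polynomial-time algorithms. Section~\ref{sec:complexity} presents three reductions and derives the thresholds and the dichotomies. Section~\ref{sec:conclusion} lists open questions.

\section{Popularity Games and Social Cohesion}\label{sec:games}

\paragraph*{\bf Networks.}
A \emph{network} is a finite simple undirected graph $G=(V,E)$, and $n=|V|$. For $u\in S\subseteq V$, let $\deg_S(u)$ be the number of neighbours of $u$ in $S$, and let $\deg(u)=\deg_V(u)$. A \emph{non-neighbour} of $u$ is a node other than $u$ that is not adjacent to $u$. A node with no non-neighbour is \emph{universal}. We write $G^+$ for $G$ with one universal node added, so the gem is $P_4^+$. The class $\NDU_2$ of \cite{LW} consists of the non-complete networks that have a universal node.

A network is \emph{$H$-free} if it has no induced subgraph isomorphic to $H$. It is \emph{split} if its nodes can be divided into a clique and an independent set, and \emph{co-bipartite} if its complement is bipartite.

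\paragraph*{\bf Popularity and cohesion.}
\begin{definition}[Liu and Wei \cite{LW}]
The \emph{popularity} of $u$ in a set $S\ni u$ is $p_S(u)=\deg_S(u)/|S|$. A non-empty set $S\subseteq V$ is \emph{blocking} if $p_S(u)>p_V(u)$ for all $u\in S$. The network is \emph{(socially) cohesive} if it has no blocking set.
\end{definition}
We study the decision problem $\COH$:
\begin{description}
\item[INPUT] A network $G$.
\item[OUTPUT] Whether $G$ is cohesive.
\end{description}
A blocking set can be checked in polynomial time, so $\COH$ belongs to $\CoNP$.

It is convenient to count absent ties. Put $c_S(u)=|S|-\deg_S(u)$ and $c(u)=n-\deg(u)$. Both numbers count $u$ itself. Since $p_S(u)=1-c_S(u)/|S|$, a non-empty set $S$ is blocking if and only if
\begin{equation}\label{eq:block}
n\,c_S(u)<c(u)\,|S|\qquad\text{for all }u\in S.
\end{equation}

\begin{lemma}\label{lem:basic}
Let $G$ be a network.
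\begin{enumerate}
\item[(i)] Each member of a blocking set has a neighbour in that set and is not universal.
\item[(ii)] Every blocking set of $G^+$ is a blocking set of $G$.
\item[(iii)] If $G$ is cohesive, then every edge has an end of degree at least $n/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A member with no neighbour in $S$ has popularity $0$. For a universal member, (\ref{eq:block}) reads $n<|S|$.
(ii) By (i) the set avoids the added node. Deleting that node decreases $n$ and leaves $c$ and $c_S$ unchanged.
(iii) Otherwise the two ends form a blocking set.
\qed\end{proof}

\section{Deciding Cohesion in Special Classes of Graphs}\label{sec:special}

\paragraph*{\bf Networks of small width.}
A \emph{decomposition} of $G$ is a rooted binary tree whose leaves are the nodes of $G$. Let $U$ be the set of leaves of a rooted subtree. Divide $U$ into \emph{classes}, putting two nodes together if they have the same neighbours outside $U$. The \emph{width} of the decomposition is the largest number of classes of any such $U$. An ordering of $V$ gives a decomposition in which the sets $U$ are the singletons and the prefixes.

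The next lemma adapts a standard dynamic program for degree constraints on graphs of bounded clique-width; see Lampis \cite{Lampis}.

\begin{lemma}\label{lem:dp}
Given a decomposition of width $w$, $\COH$ can be solved in time $n^{O(w)}$.
\end{lemma}
\begin{proof}
Fix $q\in\{1,\dots,n\}$ and put $\tau(u)=\lfloor q\deg(u)/n\rfloor+1$. A set $S$ of size $q$ is blocking exactly when $\deg_S(u)\ge\tau(u)$ for all $u\in S$. The \emph{signature} of $X\subseteq U$ records, for each class $C$ of $U$, the two values
\[
|X\cap C|\qquad\text{and}\qquad\max_{u\in X\cap C}\bigl(\tau(u)-\deg_X(u)\bigr),
\]
where $\max\varnothing=-\infty$. There are $n^{O(w)}$ signatures, and we compute the attainable ones from the leaves upwards.

Let $U$ have children $U_1,U_2$, and let $X_i\subseteq U_i$. Between a class of $U_1$ and a class of $U_2$, either all edges are present or none is. Hence all members of $X_1$ in one class have the same number of neighbours in $X_2$, and the signature of $X_2$ determines this number. The same holds with the indices exchanged. Also, each class of $U_i$ lies within one class of $U$. So the signatures of $X_1$ and $X_2$ determine that of $X_1\cup X_2$. At the root we look for a signature of size $q$ with maximum at most $0$. We repeat this for every $q$.
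\qed\end{proof}

\begin{corollary}\label{cor:easy}
$\COH$ is solvable in polynomial time on
\begin{enumerate}
\item[(i)] $P_4$-free networks;
\item[(ii)] networks in which every node has at most two non-neighbours;
\item[(iii)] bipartite networks, given with sides $A,B$, in which every node of $A$ has at most one non-neighbour in $B$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) A $P_4$-free graph with at least two nodes is disconnected or has a disconnected complement \cite{CLS}. Splitting recursively gives a decomposition of width $1$.

(ii) The components of the complement are paths and cycles. List them one after another, each in its natural order. At most two nodes of a prefix have a non-neighbour outside it, so the width is at most $3$.

(iii) List the nodes of $A$ that are adjacent to all of $B$. Then list each node of $B$ followed by its non-neighbours in $A$. In a prefix, the nodes of $A$ lie in one class, and so do all nodes of $B$ but the last. The width is at most $3$.
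\qed\end{proof}

\paragraph*{\bf Bipartite networks.}
For the rest of this section $G$ is a connected bipartite network with sides $A,B$ of sizes $1\le a<b$. Let $m(w)$ be the number of non-neighbours of $w$ on the opposite side, and let $m_S(w)$ be the number of these that lie in $S$. Let $A_0,B_0$ be the sets of nodes of $A,B$ with $m=0$, and put $A_1=A\setminus A_0$ and $B_1=B\setminus B_0$.

A set $S$ has \emph{shape} $(s,t)$ if $|S\cap A|=s$ and $|S\cap B|=t$. For a shape we write
\[
q=s+t,\qquad D=D(s,t)=ta-sb=qa-sn=tn-qb .
\]
Thus $t/q-b/n=D/(qn)$. For $u\in S\cap A$ we have $c(u)=a+m(u)$ and $c_S(u)=s+m_S(u)$, and similarly on $B$. So (\ref{eq:block}) becomes
\begin{equation}\label{eq:bip}
\begin{aligned}
n\,m_S(u)&<m(u)\,q+D&&\text{for all }u\in S\cap A,\\
n\,m_S(v)&<m(v)\,q-D&&\text{for all }v\in S\cap B.
\end{aligned}
\end{equation}
In particular, a blocking set satisfies
\begin{equation}\label{eq:sign}
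D\ge0\ \Rightarrow\ S\cap B\subseteq B_1,\qquad D\le0\ \Rightarrow\ S\cap A\subseteq A_1 .
\end{equation}

Call a blocking set \emph{simple} if $S\cap A\subseteq A_0$ or $S\cap B\subseteq B_0$. On such a set $m_S$ vanishes, so once the shape is fixed, (\ref{eq:bip}) is a separate condition on each node. We can therefore test for a simple blocking set in polynomial time, by counting the eligible nodes for every shape. We aim to turn an arbitrary blocking set into a simple one. For this we must show that $A_0$ is large.

\begin{lemma}\label{lem:maxm}
If $G$ is cohesive, then $m(u)\le\min\{(b-a)/2,\ a^2/b\}$ for all $u\in A$.
\end{lemma}
\begin{proof}
The node $u$ has a neighbour, whose degree is at most $a<n/2$. By Lemma~\ref{lem:basic}(iii), $b-m(u)\ge n/2$. This is the first bound.

Let $h=\lceil n/a\rceil-1$, so that $h\ge2$ and $b/a\le h<n/a$. Consider $u$ together with $t=\min\{\deg(u),h-1\}$ of its neighbours. Each of these neighbours has popularity at least $1/h>a/n$ in this set, and so gains. If $t=\deg(u)$, then $u$ gains too, because $t+1\le h<n$. Hence $t=h-1$ and (\ref{eq:block}) fails at $u$. This gives $a+m(u)\le n/h\le na/b=a+a^2/b$.
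\qed\end{proof}

\begin{lemma}\label{lem:farey}
Let $\mu$ be an integer with $1\le\mu\le a$ and $3\mu\le b-a$. There is a shape with $-\mu q<D<0$, and a shape with $0<D<\mu q$, each having $s,t\ge1$ and $s\le a/(3\mu)+4$.
\end{lemma}
\begin{proof}
We need a fraction $t/q$ in the open interval $I=(\frac{b-\mu}{n},\frac bn)$ or $I=(\frac bn,\frac{b+\mu}{n})$, respectively. Both intervals lie in $(\frac12,1)$. Choose $t/q\in I$ with least denominator, and put $s=q-t$. Let $t'/q'<t/q<t''/q''$ be its neighbours in the Farey sequence of order $q$. By the basic properties of that sequence \cite[Ch.~III]{HW},
\[
t=t'+t'',\qquad q=q'+q'',\qquad t''q'-t'q''=1 .
\]
The two neighbours lie in $[\frac12,1]$, and they lie outside $I$ by the choice of $q$. Their distance is $1/(q'q'')$, so $q'q''\le n/\mu$. There are three cases.
\begin{itemize}
\item If $t''/q''=1/1$, then $s=1$.
\item If $t'/q'=1/2$, then $t=s+1$ and $t''/q''=s/(2s-1)$. This fraction is at least $b/n$, so $s\le b/(b-a)\le a/(3\mu)+1$.
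\item Otherwise $q',q''\ge3$, so $q\le q'q''/3+3\le n/(3\mu)+3$. Since $s/q<(a+\mu)/n\le1$, we get $s\le(a+\mu)/(3\mu)+3\le a/(3\mu)+4$. \qed
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:count}
Suppose $a\ge10^4$ and $b-a\ge4$. If $G$ is cohesive, then $|A_1|\le0.63\,a$.
\end{lemma}
\begin{proof}
For reals $0<\mu\le\mu'$, let $N[\mu,\mu']$ be the number of $u\in A$ with $\mu\le m(u)\le\mu'$. For any shape with $s,t\ge1$ we have
\begin{equation}\label{eq:window}
-\mu q<D<0\ \text{ and }\ s\mu'+t\le b\quad\Longrightarrow\quad N[\mu,\mu']\le s-1 .
\end{equation}
Indeed, $s$ such nodes would have at least $b-s\mu'\ge t$ common neighbours. Together with $t$ of these they would form a set with $m_S=0$, which is blocking by (\ref{eq:bip}).

Put $x=b-a$. By Lemma~\ref{lem:maxm}, $|A_1|=N[1,x/2]$.

\smallskip\noindent\emph{Case $x\le41$.} Take $s=\lfloor a/x\rfloor+1$ and $t=s+1$. Then $D=a-sx$ lies in $[-x,-1]$, and $q>2a/41>x$. Also $sx/2+t\le b/2+a/4+2\le b$. By (\ref{eq:window}), $|A_1|\le a/4$.

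\smallskip\noindent\emph{Case $x\ge42$.} For $\mu\in\{1,2,5,14\}$, take the shape with $D<0$ from Lemma~\ref{lem:farey}, and let $\mu'=3\mu-2$. Since $t<sb/a$ and $a\ge12\mu(3\mu-1)$,
\[
s\mu'+t\le(3\mu-1)\frac{sb}{a}\le b\,(3\mu-1)\Bigl(\frac1{3\mu}+\frac4a\Bigr)\le b .
\]
The four ranges are $[1,1]$, $[2,4]$, $[5,13]$ and $[14,40]$. Hence (\ref{eq:window}) gives
\[
N[1,40]\le\frac a3\Bigl(1+\frac12+\frac15+\frac1{14}\Bigr)+16<0.593\,a .
\]

Now let $\mu$ be a real number with $41\le\mu\le x/2$, and put $s=\lfloor a/(2\mu)\rfloor+1$. As $a+\mu\le n/2$, the open interval $(\frac{sn}{a+\mu},\frac{sn}{a})$ has length at least $2s\mu/a>1$. It therefore contains an integer $q$, and $q>2s$. The shape $(s,t)$ with $t=q-s$ satisfies $-\mu q<D<0$. Moreover
\[
s\mu\le\frac a2+\mu\le\frac b2\qquad\text{and}\qquad t<\frac{sb}a\le\frac b{2\mu}+\frac ba\le\frac b4 .
\]
So (\ref{eq:window}) gives $N[\mu,3\mu/2]\le a/(2\mu)$. This bound is trivially true for $\mu>x/2$. Summing it over $\mu=41\cdot(3/2)^i$, $i\ge0$, shows that at most $3a/82<0.037\,a$ nodes of $A$ have $m\ge41$. Adding the two estimates proves the lemma.
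\qed\end{proof}

The greatest common divisor enters only in the next lemma, through sets with $D=0$.

\begin{lemma}\label{lem:simple}
Suppose $a\ge10^4$, $b-a\ge4$, $|A_1|\le0.63\,a$ and $g=\gcd(a,b)\le\sqrt{n/2}$. If $G$ has a blocking set, then it has a simple one.
\end{lemma}
\begin{proof}
We have $|A_0|\ge0.37\,a$. Lemma~\ref{lem:farey} with $\mu=1$ gives a shape with $0<D<q$ and $s\le a/3+4<0.334\,a$. From $D<q$ we get $t<s(b+1)/(a-1)<0.34\,b$. If $|B_1|\ge0.34\,b$, then $s$ nodes of $A_0$ and $t$ nodes of $B_1$ form a simple blocking set by (\ref{eq:bip}). So assume $|B_1|<0.34\,b$, and hence $|B_0|>0.66\,b$.

Let $S$ be a blocking set, and let $(s,t)$ now denote its shape. By (\ref{eq:sign}),
\[
D\ge0\ \Rightarrow\ s\le\frac{ta}b<0.34\,a<|A_0|,\qquad
D\le0\ \Rightarrow\ t\le\frac{sb}a\le0.63\,b<|B_0| .
\]
If $D>0$, replace $S\cap A$ by $s$ nodes of $A_0$. The shape is unchanged, $m_S$ becomes zero, and (\ref{eq:bip}) holds. If $D<0$, replace $S\cap B$ by $t$ nodes of $B_0$ in the same way.

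Suppose $D=0$. Then $S\subseteq A_1\cup B_1$, and $(s,t)$ is a positive integer multiple of $(a',b')=(a/g,b/g)$. Choose $t_1\in\{1,\dots,b'\}$ with $t_1a'\equiv1\pmod{b'}$. Put $s_1=(t_1a'-1)/b'$ and $(s_2,t_2)=(a'-s_1,b'-t_1)$. These two shapes have non-negative entries, are at most $(s,t)$ in each coordinate, and satisfy $D(s_1,t_1)=g$ and $D(s_2,t_2)=-g$.

Their sizes $q_1,q_2$ add up to $n/g\ge3$. Since $t_1(n/g)-q_1b'=1$, the number $q_1$ is coprime to $n/g$, and so $q_1\ne q_2$. Therefore $\max\{q_1,q_2\}>n/(2g)\ge g$. If $q_1>g$, take $s_1$ nodes of $A_0$ and $t_1$ nodes of $S\cap B$. If $q_2>g$, take $s_2$ nodes of $S\cap A$ and $t_2$ nodes of $B_0$. By (\ref{eq:bip}), the chosen set is a simple blocking set.
\qed\end{proof}

\begin{theorem}\label{thm:bipeasy}
$\COH$ is solvable in polynomial time on connected bipartite networks whose side sizes satisfy $\gcd(a,b)\le\sqrt{n/2}$.
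\end{theorem}
\begin{proof}
The finitely many networks with $n<10^8$ are decided by exhaustive search. (We have not optimised this constant.) For larger $n$ the hypothesis excludes $a=b$, so let $a<b$. Reject if a bound of Lemma~\ref{lem:maxm} fails. If $m(u)\le1$ for all $u\in A$, apply Corollary~\ref{cor:easy}(iii).

Otherwise those bounds give $b-a\ge4$ and $a^2\ge2b>n$, so $a\ge10^4$. Reject if $|A_1|>0.63\,a$, which is correct by Lemma~\ref{lem:count}. In the remaining case, Lemma~\ref{lem:simple} shows that $G$ is cohesive if and only if it has no simple blocking set. We can test this in polynomial time.
\qed\end{proof}

\section{The Complexity of Cohesion on Restricted Networks}\label{sec:complexity}
We reduce from three problems, each of which is $\NP$-complete with $k$ part of the input \cite{GJ}.
\begin{itemize}
\item Does a bipartite graph contain the complete bipartite graph $K_{k,k}$?
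\item Does a graph of maximum degree at most $3$ have an independent set of size $k$? This remains hard on cubic graphs.
\item Does a regular graph have a clique of size $k$? Hardness follows by taking complements of cubic graphs.
\end{itemize}
Under ETH, the second problem has no $2^{o(p)}$-time algorithm on $p$-node graphs of maximum degree at most $3$ \cite{IPZ,JS}.

\paragraph*{\bf Bipartite networks.}
The proof of Lemma~\ref{lem:simple} suggests hiding a blocking set that has exactly the proportions of the whole network. Fix a rational $\varepsilon>0$. Let $Q$ be a bipartite graph with sides $X,Y$. After adding isolated nodes we may assume $|X|=|Y|=r$ and $1\le k\le r$. Alg.~\ref{alg:bip} builds a network $G$ in polynomial time.

\begin{algorithm}
\caption{Construction of a bipartite network $G$ from $(Q,k)$}\label{alg:bip}
\begin{algorithmic}[1]
\State Put $L=\max\{2(r+1)^2,\lceil r/\varepsilon\rceil\}$, $a'=2L+1$, $b'=2L+3$ and $g=2L+2+2r$.
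\State Let $A$ consist of $X$, a set $X'$ of $a'-k$ nodes, a node $x^*$, and further nodes up to a total of $a=ga'$.
\State Let $B$ consist of $Y$, a set $Y'$ of $b'-k$ nodes, a node $y^*$, and further nodes up to a total of $b=gb'$.
\State Join every node of $A$ to every node of $B$.
\State Delete the edges between $X$ and $Y$ that are not in $Q$, the edges from $x^*$ to $Y\cup Y'$, and the edges from $y^*$ to $X\cup X'$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:biphard}
The network $G$ is connected and bipartite, and $\gcd(a,b)\le(1+\varepsilon)\sqrt{n/2}$. If $Q$ contains $K_{k,k}$, then neither $G$ nor $G^+$ is cohesive. Otherwise both are cohesive.
\end{lemma}
\begin{proof}
The further nodes form the non-empty sets $A_0$ and $B_0$, so $G$ is connected. Since $a',b'$ are coprime, $\gcd(a,b)=g$, and $2g^2/n=1+r/(L+1)\le1+\varepsilon$. We have $m=1$ on $X'\cup Y'$ and $1\le m\le r+1$ on $X\cup Y$. Also $m(y^*)<m(x^*)=b'+r-k<g$, so $m<g$ everywhere. Finally, $|A_1|\le a'+r$ and $|B_1|\le b'+r$.

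Suppose $Q$ contains $K_{k,k}$. Let $S$ consist of its nodes together with $X'\cup Y'$. Then $S$ has shape $(a',b')$, so $D=0$. Each member has $m_S=0$ and $m\ge1$. For $u\in S\cap A$,
\[
(n+1)\,c_S(u)=(n+1)a'=qa+a'<q(a+1)\le q\,c(u),
\]
and similarly on $B$. Hence $S$ is blocking in $G^+$, and so also in $G$.

For the converse, by Lemma~\ref{lem:basic}(ii) it suffices to consider a blocking set $S$ of $G$. Its shape $(s,t)$ has $s,t\ge1$. Write $D=g\Delta$, where
\[
\Delta=ta'-sb'=(t-s)a'-2s .
\]
If $\Delta\ge0$, then (\ref{eq:sign}) gives $t\le b'+r$, and so $s\le ta'/b'\le a'+r$. If $\Delta\le0$, it gives $s\le a'+r$, and so $t\le sb'/a'\le b'+2r$. In both cases
\begin{equation}\label{eq:size}
q\le4L+4+3r<2g .
\end{equation}

We claim that $\Delta=0$. Suppose not. Let $T=S\cap B$ if $\Delta>0$, and $T=S\cap A$ if $\Delta<0$. Since $b'<2a'$, we have $|S\setminus T|<2|T|$. By (\ref{eq:bip}),
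\begin{equation}\label{eq:tight}
m(w)\,q>g\,|\Delta|\qquad\text{for all }w\in T .
\end{equation}
\begin{itemize}
\item Suppose $T$ meets $X'\cup Y'$. Then (\ref{eq:size}) and (\ref{eq:tight}) give $|\Delta|=1$ and $q>g$. So $(t-s)a'=2s\pm1$, and $t-s$ is positive and odd. If $t-s=1$, then $q\le2L+3<g$, a contradiction. If $t-s\ge3$, then $q\ge6L+5$, which contradicts (\ref{eq:size}).
\item Suppose $T$ avoids $X'\cup Y'$. Then $|T|\le r+1$ and $q<3(r+1)$. A node of $X\cup Y$ has $mq<3(r+1)^2<g$, so by (\ref{eq:tight}) the set $T$ is $\{x^*\}$ or $\{y^*\}$. Thus $s=t=1$ and $|\Delta|=2$. Now (\ref{eq:tight}) requires $m(w)>g$, again a contradiction.
\end{itemize}

So $\Delta=0$, and by (\ref{eq:size}) the shape is exactly $(a',b')$. Then $n=gq$, and (\ref{eq:bip}) reads $g\,m_S(w)<m(w)$ for all $w\in S$. Hence $S\subseteq A_1\cup B_1$ and $m_S=0$ on $S$. As $a',b'>r+1$, the set $S$ meets both $X'$ and $Y'$, so it contains neither $y^*$ nor $x^*$. It therefore contains at least $k$ nodes of $X$ and at least $k$ nodes of $Y$, with all edges between them present.
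\qed\end{proof}

\paragraph*{\bf Co-bipartite networks.}
Let $Q$ have maximum degree at most $3$, $p$ nodes, $e$ edges and independence number $\alpha(Q)$. Since $\alpha(Q)\ge\max\{1,p-e\}$, we may assume $\max\{1,p-e\}<k\le p$. Alg.~\ref{alg:cobip} builds the complement of the required network.

\begin{algorithm}
\caption{Construction of a co-bipartite network $G$ from $(Q,k)$}\label{alg:cobip}
\begin{algorithmic}[1]
\State For each node $v$ of $Q$, create a path $v_1v'v_2v''v_3$. Call $v_1,v_2,v_3$ the \emph{ports} of $v$.
\State For each edge $f=uv$ of $Q$, create a node $x_f$ adjacent to one port of $u$ and one port of $v$. Use each port at most once.
\State Attach a pendant path of two new nodes to every $v_1$, $v_3$ and $x_f$. The resulting graph $F_0$ has $M=9p+3e$ nodes.
\State Put $K=4p+2e+k-1$. Obtain $F$ from $F_0$ by adding $2M$ isolated edges and $2K-M$ isolated nodes.
\State Let $G$ be the complement of $F$.
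\end{algorithmic}
\end{algorithm}

The graph $F_0$ is bipartite, with all ports on one side. Its degrees lie between $1$ and $3$, and every used port and every $x_f$ has degree $3$. Also $2K-M=e-p+2k-2\ge1$. So $G$ is a co-bipartite network in $\NDU_2$ in which each node has at most three non-neighbours. It has $n=2K+4M$ nodes, so $n>5M$ and $n=O(p)$.

Call a set $W$ of nodes of $F_0$ \emph{light} if, in $F_0$, each member of degree $3$ has at most one neighbour in $W$ and each other member has none.

\begin{lemma}\label{lem:light}
A largest light set has $\alpha(Q)+4p+2e$ nodes.
\end{lemma}
\begin{proof}
Let $U$ be independent in $Q$. Take the three ports of each $v\in U$, the nodes $v',v''$ of each $v\notin U$, every $x_f$, and the leaves of the $2p+e$ pendant paths. This set is light and has $|U|+4p+2e$ nodes.

Conversely, let $W$ be light, and let $U$ be the set of $v$ whose three ports all lie in $W$. As $v'$ and $v''$ have degree $2$, the set $W$ meets the path of $v$ in an independent set. So it has three nodes there if $v\in U$, and at most two otherwise. It has at most one of the two new nodes of each pendant path. It omits $x_f$ for each of the $e(U)$ edges $f$ with both ends in $U$. Hence $|W|\le|U|-e(U)+4p+2e$. Deleting one end of each such edge from $U$ shows that $|U|-e(U)\le\alpha(Q)$.
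\qed\end{proof}

\begin{lemma}\label{lem:cobiphard}
The network of Alg.~\ref{alg:cobip} has a blocking set if and only if $\alpha(Q)\ge k$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:light}, $\alpha(Q)\ge k$ if and only if some light set has more than $K$ nodes. For a set $S$ put $\sigma=|S|/n$. Condition (\ref{eq:block}) reads $c_S(u)<\sigma c(u)$, where $c(u)$ is one plus the degree of $u$ in $F$. When $\frac12<\sigma<\frac35$, it is equivalent to
\begin{equation}\label{eq:light}
c_S(u)\le2\ \text{ if }c(u)=4,\qquad c_S(u)=1\ \text{ if }c(u)\in\{2,3\}.
\end{equation}

Take a light set with more than $K$ nodes, and add one end of each isolated edge. The result has $\frac12<\sigma\le3M/n<\frac35$ and satisfies (\ref{eq:light}), so it is blocking.

Conversely, let $S$ be blocking. It contains no isolated node of $F$. Since $c\le4$, we have $\sigma>\frac14$, and so $|S|>M$. Thus $S$ contains an end of an isolated edge, which forces $\sigma>\frac12$. It cannot contain both ends of such an edge, as that would need $\sigma>1$. Hence $|S|\le3M$ and $\sigma<\frac35$. By (\ref{eq:light}) the part of $S$ in $F_0$ is light, and it has more than $n/2-2M=K$ nodes.
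\qed\end{proof}

\paragraph*{\bf Split networks.}
Let $Q$ be a $d$-regular graph with $p$ nodes and $e=pd/2$ edges, and put $\ell=\binom k2$. We may assume $4\le k\le p$ and $d\ge3$. By taking disjoint copies of $Q$ we may also assume $p\ge10\ell^2$. Consider Alg.~\ref{alg:split}.

\begin{algorithm}
\caption{Construction of a split network $G$ from $(Q,k)$}\label{alg:split}
\begin{algorithmic}[1]
\State Let $z$ be the largest integer with $e+z+2\ge\ell(d+z+1)$.
\State Put $c_1=d+z+1$, $c_2=e+z+2$, $R=p+\ell-k$ and $n=c_1R-1$.
\State Create a clique on $V(Q)$ and an independent set $I=E(Q)\cup Z$, where $Z$ is a set of $z$ new nodes.
\State Join $u\in V(Q)$ to $f\in E(Q)$ whenever $u$ is not an end of $f$.
\State Add universal nodes until there are $n$ nodes.
\end{algorithmic}
\end{algorithm}

Since $e\ge5\ell^2d$, we have $z\ge0$. The choice of $z$ gives $\ell c_1\le c_2<\ell(c_1+1)$. Hence $c_1>e/\ell-1\ge4\ell$, and so
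\begin{equation}\label{eq:c2}
\ell c_1\le c_2<\bigl(\ell+\tfrac14\bigr)c_1 .
\end{equation}
As $R>p$, we have $n\ge c_1p>p+(\ell+1)c_1>p+|I|$, so the last step adds at least one node. Thus $G$ is a split network in $\NDU_2$ of polynomial size. The function $c$ equals $c_1$ on $V(Q)$ and $c_2$ on $E(Q)$. On $Z$ it equals $e+z+p\le2c_2$.

\begin{lemma}\label{lem:splithard}
The network of Alg.~\ref{alg:split} has a blocking set if and only if $Q$ has a clique of size $k$.
\end{lemma}
\begin{proof}
Given such a clique, let $S$ consist of its $\ell$ edges and the $p-k$ nodes of $Q$ outside it. Then $|S|=R$. A member in $V(Q)$ has $c_S=1$, and $n<c_1R$. A member in $E(Q)$ has $c_S=\ell$, and $n\ell<c_2R$ by (\ref{eq:c2}). So $S$ is blocking.

Conversely, let $S$ be blocking, and put $J=S\cap I$ and $j=|J|$. By Lemma~\ref{lem:basic}(i), $S\subseteq V(Q)\cup I$ and $S$ meets $V(Q)$. Applying (\ref{eq:block}) to a member in $V(Q)$ gives $|S|\ge R$. Since $|S|\le p+j$, we get $j>0$. Each $v\in J$ has $c_S(v)\ge j$, so
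\begin{equation}\label{eq:j}
j\,c_1p\le jn<c(v)\,(p+j).
\end{equation}
As $c(v)\le2c_2<3\ell c_1$ and $p\ge12\ell$, this gives $j<4\ell$. Then $|S|<2p$ and $c_1|S|<2n$, so every member in $V(Q)$ has $c_S=1$. It follows that $J\subseteq E(Q)$, and that no end of an edge in $J$ lies in $S$.

Now (\ref{eq:j}) holds with $c(v)=c_2$. By (\ref{eq:c2}),
\[
j<\bigl(\ell+\tfrac14\bigr)\bigl(1+4\ell/p\bigr)<\ell+1 .
\]
Let the edges in $J$ have $h$ distinct ends. From $R\le|S|\le p-h+j$ we obtain $j-h\ge\ell-k$. Since $j\le\ell$, this gives $h\le k$. Since $j\le\binom h2$, it also gives $\binom h2-h\ge\binom k2-k$. For $k\ge4$ these force $h=k$ and $j=\ell$. So $J$ is the edge set of a clique of size $k$.
\qed\end{proof}

\paragraph*{\bf Thresholds and dichotomies.}
We now combine the reductions with the algorithms of Section~\ref{sec:special}.

\begin{theorem}\label{thm:gcd}
Consider connected bipartite networks with side sizes $a,b$. The problem $\COH$ is solvable in polynomial time on those with $\gcd(a,b)\le\sqrt{n/2}$. For every fixed $\varepsilon>0$ it is $\CoNP$-complete on those with $\gcd(a,b)\le(1+\varepsilon)\sqrt{n/2}$.
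\end{theorem}
\begin{proof}
Combine Theorem~\ref{thm:bipeasy} with Lemma~\ref{lem:biphard}, decreasing $\varepsilon$ to a rational number if necessary.
\qed\end{proof}

\begin{theorem}\label{thm:degree}
$\COH$ is solvable in polynomial time on networks of minimum degree at least $n-3$. It is $\CoNP$-complete on co-bipartite networks in $\NDU_2$ of minimum degree at least $n-4$. Under ETH it has no $2^{o(n)}$-time algorithm on the latter class.
\end{theorem}
\begin{proof}
The first claim is Corollary~\ref{cor:easy}(ii). The others follow from Lemma~\ref{lem:cobiphard}, since Alg.~\ref{alg:cobip} produces $O(p)$ nodes.
\qed\end{proof}

The last ingredient is a standard observation.

\begin{lemma}\label{lem:p4}
A graph that is bipartite, co-bipartite and split is an induced subgraph of $P_4$.
\end{lemma}
\begin{proof}
The graph has no triangle and no independent set of size three. Being bipartite, it has at most four nodes. Every such graph on at most three nodes is an induced subgraph of $P_4$. On four nodes the candidates are $2K_2$, $P_4$ and $C_4$, and only $P_4$ is split.
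\qed\end{proof}

\begin{theorem}\label{thm:main}
Let $H$ be a fixed graph.
\begin{enumerate}
\item[(i)] On $H$-free networks, $\COH$ is solvable in polynomial time if $H$ is an induced subgraph of $P_4$, and is $\CoNP$-complete otherwise.
\item[(ii)] On $H$-free networks in $\NDU_2$, $\COH$ is solvable in polynomial time if $H$ is an induced subgraph of the gem, and is $\CoNP$-complete otherwise.
\end{enumerate}
\end{theorem}
\begin{proof}
The classes of bipartite, co-bipartite and split graphs are closed under induced subgraphs. So if $H$ lies outside one of them, every member of that class is $H$-free.

(i) If $H$ is an induced subgraph of $P_4$, apply Corollary~\ref{cor:easy}(i). Otherwise $H$ lies outside one of the three classes by Lemma~\ref{lem:p4}. Then Lemma~\ref{lem:biphard}, \ref{lem:cobiphard} or~\ref{lem:splithard} gives hardness.

(ii) Suppose $H$ is an induced subgraph of the gem, and let $G$ be $H$-free with a universal node $u$. An induced $P_4$ in $G$ would avoid $u$ and form a gem with it. So $G$ is $P_4$-free, and Corollary~\ref{cor:easy}(i) applies.

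Suppose $H$ is not an induced subgraph of the gem. If $H$ is not co-bipartite or not split, use Lemma~\ref{lem:cobiphard} or~\ref{lem:splithard}, whose networks lie in $\NDU_2$. Otherwise consider the networks $G^+\in\NDU_2$ of Lemma~\ref{lem:biphard}. If one contained an induced copy of $H$, the part of that copy in $G$ would be bipartite, co-bipartite and split. By Lemma~\ref{lem:p4}, $H$ would then be an induced subgraph of $P_4^+$, a contradiction. So these networks are $H$-free, and Lemma~\ref{lem:biphard} gives hardness.
\qed\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}
We have classified the complexity of social cohesion for every single forbidden induced subgraph, both in general and within the class $\NDU_2$ of Liu and Wei. Hardness needs neither triangles nor more than three non-neighbours per node. In connected bipartite networks it sets in once the side sizes may share a divisor slightly larger than $\sqrt{n/2}$.

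Several questions remain. What is the classification when two induced subgraphs are forbidden? Theorem~\ref{thm:degree} shows that, under ETH, exhaustive search is optimal on co-bipartite networks up to a constant factor in the exponent. Our other two reductions are not linear in size, so what are the best running times on bipartite and on split networks? Finally, it would be interesting to know whether arithmetic thresholds arise when payoffs are given by other centrality measures.

\end{document}
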